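\documentclass{scrartcl}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\newcommand\ZFC{\mathrm{ZFC}}
\newcommand\Rooms{\mathcal R}
\newcommand\G{\mathcal G}
\newcommand\Sig{\boldsymbol\Sigma^1_2}

\title{Nash equilibria behind closed doors: acyclicity, determinacy and large cardinals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A \emph{conversation} is a game in which finitely many players meet in various rooms, on a fixed schedule, for dialogues that may be finite or infinite. Moves are natural numbers. Each player hears only what is said in her own rooms, and her payoff takes finitely many values and depends only on what she hears. Treating teams of players as open games, we determine which families of rooms guarantee a pure Nash equilibrium. They are the $\gamma$-acyclic families for finite conversations, and the laminar families for arbitrary conversations with Scott-continuous payoffs. Assuming $\Sig$-determinacy, the second result extends to Borel payoffs.

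We then show that some assumption beyond $\ZFC$ is necessary. We construct a four-player conversation with laminar rooms and arithmetical payoffs. It has a pure equilibrium if there is a Woodin cardinal with a measurable cardinal above it. Conversely, a pure equilibrium yields a model of second-order arithmetic with lightface projective determinacy, and a transitive model of $\ZFC$. So $\ZFC$, if consistent, does not prove that this game has a pure equilibrium.
\end{abstract}

\section{Introduction}

Zermelo's theorem has two classical extensions. Kuhn \cite{Kuh53} allowed any number of players, each with her own payoff, and replaced winning strategies by Nash equilibria. Martin \cite{Mar75} kept two opposed players and allowed infinite plays with a Borel winning condition. Mertens and Neyman observed that the two extensions can be combined at no further cost (\cite{Mer87}, see also \cite[corollary 28]{LP14}). In all of these results every player hears every move.

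Game semantics builds systems by connecting components and \emph{hiding} their interaction \cite{Abr97}. Hedges \cite{Hed19} brought this viewpoint to game theory. He reads an open game \cite{GHWZ18} as a System run by several self-interested players, which wins against an Environment when those players are in equilibrium, and he allows such systems to be connected in feedback loops. The basic theorem of game semantics is that winning strategies compose, so this reading raises a question. If several teams can each reach equilibrium against every Environment, can they reach it against each other?

For unrestricted payoffs the answer is no, by matching pennies, and essentially only perfect information guarantees pure equilibria \cite{Dal53}. We impose the restriction that hiding suggests: a player's payoff depends only on the moves she hears. The resulting games, which we call \emph{conversations}, are defined in section \ref{sec:conv}. Their information structure is a family $\Rooms$ of sets of players, called \emph{rooms}. Throughout, payoffs take finitely many values and `equilibrium' means pure Nash equilibrium. A family is \emph{laminar} if any two of its members are nested or disjoint. The weaker condition of $\gamma$-acyclicity \cite{Fag83}, which also covers the edges of any forest, is recalled in section \ref{sec:finite}.

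\begin{theorem}\label{thm:exist}
Let $\Rooms$ be a family of nonempty subsets of a finite set of players.
\begin{enumerate}
\item[(a)] Every finite conversation over $\Rooms$ has an equilibrium iff $\Rooms$ is $\gamma$-acyclic.
\item[(b)] Every conversation over $\Rooms$ with Scott-continuous payoffs has an equilibrium iff $\Rooms$ is laminar.
\item[(c)] Assume $\Sig$-determinacy. Then every conversation over $\Rooms$ with Borel payoffs has an equilibrium iff $\Rooms$ is laminar.
\end{enumerate}
\end{theorem}

The assumption in (c) follows from a Woodin cardinal with a measurable cardinal above it \cite{MS89}. It looks like an artefact of the proof, since plays have length at most $\omega$, the payoffs are Borel, and $\ZFC$ suffices for a single room. Our main result is that it cannot be removed. We write $\ZFC^-$ for $\ZFC$ without the power set axiom, formulated with collection and the well-ordering principle.

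\begin{theorem}\label{thm:main}
There is an explicit conversation $\G$ over $\{\{1,2\},\{3,4\},\{1,2,3,4\}\}$, with arithmetical payoffs in $\{0,1,2\}$, for which $\ZFC$ proves the following. If $\G$ has an equilibrium, then there is a transitive model of $\ZFC^-$ in which every game on $\omega$ definable without parameters is determined, and there is a transitive model of $\ZFC$.
\end{theorem}

By G\"odel's second incompleteness theorem, if $\ZFC$ is consistent then it does not prove that $\G$ has an equilibrium. The strength involved is in fact far greater than that of $\ZFC$. The reals of the first model satisfy second-order arithmetic with lightface $\Delta^1_2$-determinacy, and the consistency of that theory implies the consistency of $\ZFC$ with the scheme `$\mathrm{Ord}$ is Woodin' \cite[section 8]{KW10}. Thus our upper and lower bounds both lie in the region of one Woodin cardinal. The assertion that $\G$ has an equilibrium is a $\Sigma^1_2$ sentence, so by Shoenfield absoluteness it is unaffected by forcing or by passing to $L$.

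The source of this strength is what game semantics calls infinite chattering. Before making a public move, two teammates could argue in private forever about the strategy of their opponents. In equilibrium they never do, but the threat forces them to agree on the truth. This lets a team of two compute far more about its Environment than a single best response reveals.

Several ingredients are inherited. Deriving equilibria from determinacy by means of threats goes back to Gurvich \cite{Gur75} and to Mertens and Neyman, and was developed by Le Roux \cite{LR14}. Nested observations are a familiar hypothesis in verification, where they make the existence of equilibria decidable rather than automatic \cite{BMMRV}. Friedman discovered that statements about Borel sets can need uncountably many power sets \cite{Fri71}, and even large cardinals \cite{Fri81}, and our private arguments adapt his games for comparing models. We also use a device of Kechris and Solovay \cite{KS85}, in which a play is judged by the first undetermined game of a model built from that play. What is new is the classification in theorem \ref{thm:exist}, and the way that hiding turns these tools into a lower bound for Nash equilibria of Borel games.

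The positive results all rest on one exchange of quantifiers. Let $\Gamma$ be a countable game tree whose non-leaf nodes are divided among $k$ \emph{sides}. Call a set $W$ of maximal paths \emph{attainable} by side $j$ if, whichever strategies the other sides fix, some path in $W$ is consistent with them.

\begin{proposition}\label{prop:swap}
\begin{enumerate}
\item[(a)] Suppose $W$ is attainable by $j$, and the game in which $j$ aims for $W$ against the coalition of the other sides is determined. Then $j$ has a strategy all of whose paths lie in $W$.
\item[(b)] Suppose $W_j$ is attainable by $j$ for each $j$. If the $W_j$ are analytic, then they have a common element. The same holds for $\Sig$ sets under $\Sig$-determinacy.
\end{enumerate}
\end{proposition}

\begin{proof}
Attainability says that the coalition has no winning strategy, which gives (a). If all $k$ games are determined, we obtain a common element by playing the $k$ strategies from (a) against each other. This covers the $\Sig$ case, and also Borel sets by \cite{Mar75}. If analytic sets $W_j$ had empty intersection, Novikov's separation theorem \cite[28.5]{Kec95} would give Borel supersets with empty intersection. These would still be attainable, a contradiction.
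\end{proof}

We prove theorem \ref{thm:exist} first. We then prepare the set theory, and finish by constructing $\G$ and working out what an equilibrium of it would have to do.

\section{Conversations}\label{sec:conv}

A \emph{dialogue} for a set $R$ of players is a tree $D \subseteq \omega^{<\omega}$ with more than one node, in which each non-leaf node is assigned to a member of $R$. It is played from the root, with the owner of the current node choosing a child.

\begin{definition}
A \emph{conversation} over $\Rooms$, among a finite set $N$ of players, consists of
\begin{itemize}
\item a finite or infinite sequence of \emph{sessions} $(R_t, D_t)$, where $R_t \in \Rooms$ and $D_t$ is a dialogue for $R_t$
\item for each player $i$, a real-valued function $u_i$ on her views, taking finitely many values
\end{itemize}
\end{definition}

The sessions are played in order. When one reaches a leaf the next begins, and if one follows an infinite branch then no later session takes place. A \emph{history} is the sequence of moves in a partial or complete play, each tagged with its session number. It has length at most $\omega$. The \emph{view} of $i$ is the subsequence of moves from the sessions with $i \in R_t$. In particular, she does not learn how long the other sessions lasted.

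When it is $i$'s turn, her view determines the current session and node. A \emph{strategy} for $i$ chooses a legal move as a function of that view. A profile of strategies determines a complete play, and $i$ receives $u_i$ of her view of it. The profile is an \emph{equilibrium} if no player can increase her payoff by changing only her own strategy.

A conversation is \emph{finite} if it has finitely many sessions and every $D_t$ is finite. Views are ordered by the prefix relation, so $u_i$ is \emph{Scott-continuous} iff it is monotone and its value on each view is already taken on a finite prefix. \emph{Borel} and \emph{arithmetical} have their usual meanings, with finite views padded by a blank symbol. Scott-continuous payoffs are Borel.

\section{Teams as open games}

An open game in the sense of \cite{Hed19} has a set of strategy profiles, an externally visible behaviour for each profile, and a winning relation between profiles and contexts. Any nonempty set $A \subseteq N$, which we call a \emph{team}, provides such data. Its profiles $\sigma$ consist of a strategy for each member, and its visible behaviour is what remains after hiding the sessions held inside $A$. A \emph{context} is a profile $\tau$ for the players outside $A$. We write
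\[ |A|^\sigma_\tau \iff \text{no member of $A$ gains by deviating alone from $(\sigma,\tau)$} \]
We will need only this relation, and none of the categorical structure.

\begin{definition}
A team $A$ is \emph{solvable} if for every context $\tau$ there is a $\sigma$ with $|A|^\sigma_\tau$.
\end{definition}

A single player is solvable, because her payoff takes finitely many values. The team $N$ is solvable iff the conversation has an equilibrium. Our task is to get from the first statement to the second.

The difficulty is that $\sigma$ depends on $\tau$, so that putting two solvable teams together appears to need a fixpoint. We avoid this by considering the public plays that a team can sustain as an equilibrium in \emph{some} context. Solvability makes this set attainable, and proposition \ref{prop:swap} then applies.

\section{Composing nested teams}

\begin{proposition}\label{prop:laminar}
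Let $\Rooms$ be laminar. Every conversation over $\Rooms$ with Scott-continuous payoffs has an equilibrium. Under $\Sig$-determinacy, so does every one with Borel payoffs.
\end{proposition}

\begin{proof}
Adding $N$ and all singletons to $\Rooms$ keeps it laminar. We show by induction on size that every $A \in \Rooms$ is solvable. If $A$ is not a singleton, its maximal proper subrooms $A_1, \ldots, A_k$ partition it, and they are solvable by induction. Each room contains $A$, is disjoint from $A$, or lies inside one $A_j$. Fix a context $\tau$ for $A$.

We form a game tree $\Gamma$ with sides $A_1, \ldots, A_k$ by making two changes to the conversation. First, each session inside $A_j$ is replaced by a single move of side $j$. This move is either \emph{finish}, available if the dialogue has a leaf, or \emph{never finish}, available if it has an infinite branch. The latter ends the game. Second, the moves of players outside $A$ are forced to agree with $\tau$. This is meaningful because those players attend none of the replaced sessions. (Forced moves may be assigned to any side.) Every play in which the outsiders follow $\tau$ determines a maximal path of $\Gamma$, which we call its \emph{record}.

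A member of $A$ who has to move knows the record so far. She has attended all sessions in rooms containing $A$, all earlier sessions have finished, and the sessions disjoint from $A$ consist of forced moves. Hence a strategy $y_l$ of side $l$ in $\Gamma$ can be carried out by a profile $\hat y_l$ for $A_l$. In a session inside $A_l$, the participants follow a fixed path to a leaf or a fixed infinite branch, as $y_l$ directs. Wherever this leaves a move unspecified, they choose the least legal one.

Let $W_j$ be the set of records of profiles $(\sigma, \hat y, \tau)$, where $y = (y_l)_{l \neq j}$ consists of strategies in $\Gamma$ and $\sigma$ is a profile for $A_j$ satisfying $|A_j|^\sigma_{\hat y, \tau}$. Since $A_j$ is solvable, $W_j$ is attainable by side $j$.

Strategies range over closed subsets of $\omega^\omega$, and plays, views and records are Borel functions of them. For Borel payoffs the relation $|A_j|$ is coanalytic, as it quantifies universally over deviations. So $W_j$ is $\Sig$. For Scott-continuous payoffs, $i$ has a profitable deviation iff some finite history consistent with the other players' strategies already gives her more than her current payoff. Then $|A_j|$ is Borel and $W_j$ is analytic. In both cases proposition \ref{prop:swap} gives a path $p \in \bigcap_j W_j$. For each $j$ choose $\sigma^j$ and $y^j$ witnessing $p \in W_j$.

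We now define a profile for $A$. The members of $A_l$ play $\sigma^l$, with one exception: if the record has left $p$, and the first move off $p$ belonged to a side $j \neq l$, then they play $\hat y^j_l$.

Let a player $i \in A_j$ use any strategy, possibly the prescribed one. While the record follows $p$, the members of each $A_l$ with $l \neq j$ have the same views as in the play witnessing $p \in W_l$, so their side stays on $p$. The first move off $p$, if there is one, therefore belongs to side $j$. It follows that the other members of $A_j$ play $\sigma^j$ throughout. The other sides follow $p$ up to that move and $y^j$ after it. Since $p$ is consistent with $y^j$, they follow $y^j$ throughout. Everything that $A_j$ hears from outside is part of the record, so $i$ obtains exactly the view that her strategy would obtain in the profile $(\sigma^j, \hat y^j, \tau)$. There she cannot improve on $\sigma^j_i$. Hence $A$ is solvable.
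\end{proof}

\begin{proposition}\label{prop:nonlaminar}
If $\Rooms$ is not laminar, then some conversation over $\Rooms$ with Scott-continuous payoffs has no equilibrium.
\end{proposition}

\begin{proof}
Take rooms $R, S$ and players $a \in R \cap S$, $b \in R \setminus S$ and $c \in S \setminus R$. There are four sessions.
\begin{enumerate}
\item In $S$, player $a$ says a bit $z$.
\item In $R$, player $b$ says a bit $g$.
\item In $S$, player $c$ says a bit $w$. The session ends if $w = 0$, and continues forever with forced moves if $w = 1$.
\item In $R$, a single forced move is made.
\end{enumerate}
Player $a$ receives $1$ once she has heard $z \neq g$, and $c$ receives $1$ once she has heard $w = z$. Player $b$ receives $g$ after the second session, rising to $3 - g$ if she hears the fourth. All other payoffs are $0$. These functions are Scott-continuous, and for fixed $w$ player $b$ strictly prefers $g = w$.

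Since $b$ does not hear $z$, an equilibrium has $z \neq g$. Since $c$ does not hear $g$, it has $g = w$. It also has $w = z$, which is impossible.
\end{proof}

This proves parts (b) and (c) of theorem \ref{thm:exist}.

\section{Finite conversations}\label{sec:finite}

The last example works because a session that never ends affects players who are not in the room. In a finite conversation this cannot happen, and more families of rooms become safe.

A \emph{$\gamma$-cycle} consists of $m \geq 3$ distinct rooms $S_1, \ldots, S_m$ and distinct players $x_1, \ldots, x_m$ such that $x_i \in S_i \cap S_{i+1}$, where $S_{m+1} = S_1$, and such that for $i < m$ the player $x_i$ lies in no other $S_j$. A family with no $\gamma$-cycle is \emph{$\gamma$-acyclic}. Deleting players or rooms preserves this property.

We use the reduction theorem of D'Atri and Moscarini (see \cite{Fag83,BB14}). It says that a $\gamma$-acyclic hypergraph can be emptied by repeatedly deleting an empty, singleton or duplicate edge, a vertex lying in only one edge, or one of two vertices lying in exactly the same edges. In particular:
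\begin{quote}
$(*)$ In a $\gamma$-acyclic family of sets of size at least $2$, on a nonempty finite vertex set, either some vertex lies in at most one set, or two vertices lie in exactly the same sets.
\end{quote}

For the induction we allow slightly more general finite conversations, in which $D_t$ may depend on the moves made in earlier sessions in the same room $R_t$.

\begin{proposition}\label{prop:gamma}
Let the players of such a conversation be partitioned into solvable teams. Suppose that each room either lies inside a team or is \emph{shared}, meaning that it is a union of at least two teams. If the shared rooms form a $\gamma$-acyclic family on the set of teams, then there is an equilibrium.
\end{proposition}

\begin{proof}
We use induction on the number of teams. A single team is solvable by assumption. Otherwise we apply $(*)$.

\emph{Case 1: some team $A$ lies in at most one shared room $R$.} Let $\Gamma$ be the finite tree of sequences of moves made in $R$, with sides $A$ and $R \setminus A$. (If there is no such room, $\Gamma$ has one node.) The members of either side hear all of these moves, so they can carry out any strategy for their side in $\Gamma$. The outsiders affect $A$ only through $\Gamma$. Let $W$ be the set of paths that arise when $R \setminus A$ follows some strategy $y$ in $\Gamma$, and $A$ uses a profile $\sigma$ from which none of its members gains by deviating. Since $A$ is solvable, $W$ is attainable. By proposition \ref{prop:swap} and Zermelo's theorem, $A$ has a strategy $x$ in $\Gamma$ all of whose paths lie in $W$.

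Form a conversation on $N \setminus A$ by deleting the sessions inside $A$ and replacing the moves of $A$ in $R$ by forced moves according to $x$. Its dialogues still depend only on earlier moves in the same room. The remaining teams are solvable in it, because a context there amounts to a context of the original conversation in which $A$ follows $x$. By induction it has an equilibrium $\tau$. The resulting path $p$ of $\Gamma$ is consistent with $x$, so it lies in $W$, with witnesses $\sigma$ and $y$.

In the original conversation let $A$ play $\sigma$ and the others play $\tau$, with two exceptions. If the first move off $p$ is made by $A$, then $R \setminus A$ switches to $y$ in $R$. If it is made by $R \setminus A$, then $A$ switches to $x$ in $R$.

Suppose a member of $A$ deviates. The outsiders see no change until $p$ is left, so they are not the first to leave it. They therefore follow $y$ throughout, the rest of $A$ keeps to $\sigma$, and the deviation is unprofitable by the choice of $\sigma$ and $y$. Suppose instead that an outsider deviates. By the same reasoning $A$ follows $x$ throughout and the other outsiders keep to $\tau$, so the deviation is unprofitable by the choice of $\tau$.

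\emph{Case 2: case 1 fails, so two teams $A$ and $B$ lie in exactly the same shared rooms.} There are at least three teams, since with two there is at most one shared room. We claim that $A \cup B$ is solvable. Fix a context $\tau$ for it. Outsiders hear $A$ and $B$ only in shared rooms containing both. So the outsiders' moves in those rooms are determined by $\tau$ and the earlier moves in those rooms. Make these moves forced, regard all of these sessions as held in the one room $A \cup B$, and delete the sessions disjoint from $A \cup B$. This is a conversation on $A \cup B$ with the same views as before, in which $A$ and $B$ are solvable. By induction it has an equilibrium, which proves the claim.

Now merge $A$ and $B$ into a single team. The hypotheses still hold, and there are fewer teams.
\end{proof}

Taking the teams to be single players gives one half of theorem \ref{thm:exist}(a). The other half is matching pennies played around a cycle.

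\begin{proposition}
If $\Rooms$ has a $\gamma$-cycle, then some finite conversation over $\Rooms$ has no equilibrium.
\end{proposition}

\begin{proof}
First $x_m$ says a bit $w_0$ in $S_1$. Next $x_{m-1}$ says a bit $g$ in $S_m$. Then, for $i = 1, \ldots, m-2$ in turn, $x_i$ says a bit $w_i$ in $S_{i+1}$. Player $x_m$ receives $1$ if $w_0 \neq g$, player $x_{m-1}$ receives $1$ if $g = w_{m-2}$, and each remaining $x_i$ receives $1$ if $w_i = w_{i-1}$. All other payoffs are $0$. Each player hears the bits on which her payoff depends.

Since $x_{m-1} \notin S_1$, changing $w_0$ does not change $g$, so an equilibrium has $w_0 \neq g$. Since $x_1, \ldots, x_{m-2} \notin S_m$, changing $g$ does not change $w_{m-2}$, so it has $g = w_{m-2}$. The remaining $x_i$ can copy what they hear, so it has $w_{m-2} = w_0$. This is a contradiction.
\end{proof}

\section{Small models of set theory}

We turn to theorem \ref{thm:main}. A \emph{real} is an element of $\omega^\omega$. For a real $x$, let $M(x)$ and $M^+(x)$ be the first and second levels $L_\gamma[x]$ that satisfy $\ZFC^-$. Both exist and are countable, and $M(x)$ is the least transitive model of $\ZFC^-$ containing $x$. In particular
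\begin{equation}\label{eq:same}
x \in M(y) \text{ and } y \in M(x) \implies M(x) = M(y)
\end{equation}
The following fact is standard. We refer to \cite{Bar75} for admissible sets.

\begin{proposition}\label{prop:countable}
If $\delta > \omega$ and $L_\delta[x] \subseteq M^+(x)$ is admissible, then $L_\delta[x]$ satisfies `every set is countable'.
\end{proposition}

\begin{proof}
Every set of $L_\delta[x]$ is in bijection with an ordinal there. Suppose that $\kappa < \delta$ is the least ordinal that is uncountable there. By admissibility and the canonical well-ordering, $\kappa$ is regular in $L_\delta[x]$. The Skolem functions of $L_\kappa[x]$ belong to $L_\delta[x]$, and closing under them gives unboundedly many $\gamma < \kappa$ with $L_\gamma[x] \prec L_\kappa[x]$. Each such $L_\gamma[x]$ satisfies $\ZFC^-$, because the sets required for separation and collection exist in $L_{\gamma+1}[x]$ and elementarity reflects their existence. But at most one level below $\delta$ satisfies $\ZFC^-$.
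\end{proof}

Say that a parameter-free formula $\varphi(v)$ is \emph{determined in $M$} if $M$ satisfies `the game on $\omega$ in which the first player aims for $\{v \in \omega^\omega \mid \varphi(v)\}$ is determined'. The principle that we will extract from an equilibrium is
\begin{quote}
(D) For some real $x$, every parameter-free formula is determined in $M(x)$.
\end{quote}
To make unprovability in $\ZFC$ independent of the deep results of \cite{KW10}, we include a local version of Solovay's theorem that determinacy makes $\omega_1$ large in $L$, proved with Martin's cones.

\begin{proposition}\label{prop:zfc}
If (D) holds, then there is a transitive model of $\ZFC$.
\end{proposition}

\begin{proof}
Let $M = M(x)$ witness (D). Then $L^M$ is a transitive model of $\ZFC^-$, and it is enough to show that every ordinal has a power set in it. We argue inside $M$, where every set is countable. If the constructible subsets of an ordinal form a set, then they all lie in one level of $L$, and so that set is constructible. Suppose therefore that $\kappa$ is the least ordinal with a proper class of constructible subsets, and list them in the canonical order as $(a_\eta)_{\eta \in \mathrm{Ord}}$.

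For a real $z$, let $\omega_1^z$ be the least ordinal not recursive in $z$. For $\xi < \kappa$, the class $X_\xi = \{z \mid \xi \in a_{\omega_1^z}\}$ is Turing invariant. A determined Turing invariant class includes or avoids a cone of Turing degrees, namely the cone above a winning strategy \cite{Mar68}. If some $X_\xi$ did neither, then the first such class would be definable without parameters, contradicting (D). So each $X_\xi$ includes or avoids a cone. Since $\kappa$ is countable, a single cone works for all $\xi$, and on it $a_{\omega_1^z}$ is constant. But $\omega_1^z$ is not constant on any cone, a contradiction.
\end{proof}

We also need a way for one player to convict another of describing the wrong model, in the manner of \cite{Fri71}. Let $T$ be the theory, in the language of set theory with a constant $c$, consisting of $\ZFC^-$ together with
\[ c \in \omega^\omega, \qquad V = L[c], \qquad \text{exactly one level $L_\gamma[c]$ satisfies $\ZFC^-$} \]
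A \emph{candidate for $y$} is a model of $T$ with domain $\omega$, whose natural numbers are standard and in which $c$ denotes $y$. We code such a model by its satisfaction relation, which makes being a candidate for $y$ an arithmetical condition. The well-founded candidates for $y$ are exactly the copies of $M^+(y)$.

Let $K$ be a candidate, and let $\ell$ be a real coding a countable list of binary relations on $\omega$. An ordinal $a$ of $K$ is \emph{matched} if some listed relation belongs to $K$ and is believed by $K$ to be a well-ordering of type $a$. We say that $\ell$ \emph{exposes} $K$ if the unmatched ordinals of $K$ form a nonempty set with no least element. This is also an arithmetical condition.

\begin{proposition}\label{prop:expose}
A well-founded candidate is never exposed. If $\ell$ lists the well-orderings of subsets of $\omega$ that lie in $M^+(y)$, then $\ell$ exposes every ill-founded candidate for $y$.
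\end{proposition}

\begin{proof}
The first claim is immediate. Let $K$ be an ill-founded candidate. Identify its well-founded part with a transitive set, of height $\delta > \omega$. For $\gamma < \delta$, the model $K$ is correct about $L_\gamma[y]$ and about whether it satisfies $\ZFC^-$. As $K$ sees only one such level, $L_\delta[y] \subseteq M^+(y)$. The well-founded part of $K$ is admissible by the truncation lemma \cite[II.8]{Bar75}, and hence so is $L_\delta[y]$.

By proposition \ref{prop:countable}, each $\alpha < \delta$ is isomorphic within $L_\delta[y]$ to a well-ordering of a subset of $\omega$. That well-ordering lies in both $K$ and $M^+(y)$, so $\alpha$ is matched. Conversely, a matched ordinal is isomorphic to a genuine well-ordering. Thus the unmatched ordinals are precisely the ill-founded ones. They exist, and there is no least one.
\end{proof}

\section{From undetermined games to canonical plays}

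Consider two sides, I and II, who alternately choose the entries of a real $\pi$, with I choosing the even-numbered entries. Using a fixed recursive bijection, we read $\pi_n$ as a triple $(f_n, e_n, d_n) \in 2 \times \omega \times \omega$. When $f_n = 1$ we say that the mover \emph{raises a flag}. The winner of $\pi$ is defined as follows.
\begin{enumerate}
\item If exactly one side raises infinitely many flags, then the other side wins.
\item Suppose that only finitely many flags are raised, and that some parameter-free formula is undetermined in $M(\pi)$. Let $\varphi$ be the first such formula, let $n$ be the least even number exceeding the index of every flag, and let $v = (d_n, d_{n+1}, \ldots)$. Then I wins if $M(\pi) \models \varphi(v)$, and II wins if not.
\item In all other cases nobody wins.
\end{enumerate}
No play is won by both sides. This is a variant of the game in \cite{KS85}, with flags added so that either side can make a fresh start from any position.

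Fix a recursive enumeration $s_0, s_1, \ldots$ of the nonempty finite sequences of natural numbers. At a position $p \in \omega^{<\omega}$, we read a real $y$ as a \emph{reply table} for the side that is not about to move: if the successive moves of the side to move are $s_k$, then the reply to the last of them is $y(k)$. Let $[p, y]$ be the closed set of plays that extend $p$ and follow this table.

\begin{proposition}\label{prop:beat}
Suppose (D) fails. For all $p$ and $y$ there is a play $\pi \in [p, y]$ that is won by the side to move at $p$ and satisfies $M(\pi) = M(y)$.
\end{proposition}

\begin{proof}
Let $\varphi$ be the first formula that is undetermined in $M(y)$. We play for the side to move, working inside $M(y)$. We raise a flag on our first move and never again, and our successive $e$-components are $y(0), y(1), \ldots$. It remains to choose the $d$-components.

Whenever a flag is raised after $p$, let $n$ be the least even number exceeding its index. If we have to move again before index $n$, we choose $d = 0$. From index $n$ onwards, the $d$-components of the replies given by $y$ form a strategy for the other side in the game defined by $\varphi$. This strategy lies in $M(y)$, so it is not winning there. Take the first play $v$, in the canonical order of $L[y]$, that is consistent with it and defeats it. We follow $v$ until the other side raises a flag, and then start again.

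This recursion is definable in $M(y)$, so the resulting play $\pi$ lies in $M(y)$. Also $y$ is recursive in $\pi$, so $M(\pi) = M(y)$ by \eqref{eq:same}. If the other side raises infinitely many flags, we win by rule 1. Otherwise we follow the last chosen $v$ forever, and win by rule 2.
\end{proof}

A team will be able to test its opponents' strategy only in the part of the game that still lies ahead. We therefore need a choice of winning play that can be recomputed, with the same result, at each later position. Leftmost branches of Shoenfield trees \cite{Mos09} have this property.

Fix a side. Call a real $w$ a \emph{witness} for $\pi$ if either this side wins $\pi$ by rule 1, or $w$ codes a copy of $M(\pi)$ according to which it wins by rule 2. Apart from the well-foundedness of the coded model, this condition is arithmetical. So it is $\Pi^1_1$, and there is a tree $U(\pi, w) \subseteq \omega^{<\omega}$, computable uniformly from $(\pi, w)$, that is well-founded iff $w$ is a witness for $\pi$.

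A \emph{certificate of height $\alpha$} is a triple $(\pi, w, \rho)$, where $\rho : \omega^{<\omega} \to \alpha$ strictly decreases along the edges of $U(\pi, w)$. The side wins $\pi$ iff $\pi$ occurs in a certificate of some height. Enumerating $\omega^{<\omega}$, we view a certificate as an infinite sequence over the lexicographically well-ordered set $\omega \times \omega \times \alpha$. The certificates of height $\alpha$ with $\pi \in [p, y]$ are then the branches of a tree, defined absolutely from $p$, $y$ and $\alpha$. If this tree has a branch, it has a leftmost one.

\begin{definition}
Suppose that the side to move at $p$ wins some play in $[p, y]$. Take the least height at which such a play has a certificate, and the leftmost such certificate of that height. Its first component is the \emph{canonical play} $\pi(p, y)$.
\end{definition}

\begin{proposition}\label{prop:canon}
Suppose (D) fails. Then for all $p$ and $y$:
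\begin{enumerate}
\item[(a)] The canonical play $\pi(p, y)$ exists and is won by the side to move at $p$.
\item[(b)] The definition of $\pi(p, y)$ gives the same play when carried out in $M^+(y)$.
\item[(c)] If the same side is to move at $p'$, and $\pi(p, y) \in [p', y'] \subseteq [p, y]$, then $\pi(p', y') = \pi(p, y)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Part (a) follows from proposition \ref{prop:beat}. For the play $\pi$ given there, $M(\pi) = M(y)$ is an element of $M^+(y)$, and is countable in it by proposition \ref{prop:countable}. So $M^+(y)$ contains a witness $w$ for $\pi$. It also contains a rank function for $U(\pi, w)$, and hence a certificate. Now $\ZFC^-$ proves that a tree on a well-ordered set has either a branch or a rank function. Consequently $M^+(y)$ is correct about which of its trees have a branch, and about which nodes lie on a branch. It therefore finds the same least height and the same leftmost branch, which proves (b).

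For (c), passing from $[p, y]$ to $[p', y']$ only removes certificates, and it does not remove the chosen one.
\end{proof}

We write $\psi(p, m)$ for the sentence, in the language of $T$, saying that $\pi(p, c)$ exists and that its first move after $p$ is $m$.

\section{A conversation beyond ZFC}

We can now describe $\G$. Team I is $\{1, 2\}$ and team II is $\{3, 4\}$. In each team the first player is the \emph{prover} and the second is the \emph{sceptic}.

The conversation proceeds in rounds $n = 0, 1, 2, \ldots$, with even rounds belonging to team I and odd rounds to team II. A round consists of a private session of that team, followed by a session of all four players in which that team's sceptic says a single number $\pi_n$.

In the private session the prover says a number $m$, her \emph{claim}. The sceptic may \emph{accept} by saying $0$, which ends the session. Otherwise he opens a \emph{dispute}, and the dialogue continues
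\[ m;\quad \ell(0) + 1;\quad \langle y'(0), K(0) \rangle;\quad \ell(1) + 1;\quad \langle y'(1), K(1) \rangle;\quad \cdots \]
Thus the sceptic spells out a real $\ell$, and the prover spells out reals $y'$ and $K$. The sceptic can end the session at any of his turns by saying $0$. Informally, $y'$ is the prover's account of the other team's strategy, and $K$ is her evidence that $m$ is the canonical move against it.

A round is \emph{regular} if the sceptic accepts the claim and then repeats it in public. Suppose a team has an irregular round, and consider the first one, with public position $p$ and claim $m$. We say that the sceptic \emph{succeeds} if he opens a dispute in this round and one of the following happens.
\begin{enumerate}
\item[(S1)] \emph{He catches a lie.} He ends the dispute immediately after hearing $y'(k)$. His public moves from $p$ onwards then follow $s_k$, until either the reply to its last entry is heard or the other team falls silent forever. That reply, taken to be $0$ in the case of silence, differs from $y'(k)$.
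\item[(S2)] \emph{He refutes the evidence.} The dispute is infinite, and either $K$ is not a candidate for $y'$, or $K$ does not satisfy $\psi(p, m)$, or $\ell$ exposes $K$.
\end{enumerate}
The payoffs of each team are as follows.
\begin{center}
\begin{tabular}{l|cc}
 & prover & sceptic \\ \hline
all of its rounds that take place are regular & $1$ & $1$ \\
its sceptic succeeds & $0$ & $2$ \\
otherwise & $1$ & $0$
\end{tabular}
\end{center}
These are arithmetical functions of the team's own view. (Silence of the other team appears as that view being finite.) In particular, no payoff refers to well-foundedness or to the winner of $\pi$. The rooms are laminar, so $\G$ has an equilibrium under $\Sig$-determinacy, by proposition \ref{prop:laminar}.

\begin{proposition}\label{prop:final}
If $\G$ has an equilibrium, then (D) holds.
\end{proposition}

\begin{proof}
Suppose that (D) fails, and fix an equilibrium. Consider either team, holding the strategies of the other team fixed. The other team hears nothing from this one except its public moves. So each reachable public position $p$ at which this team is to move has a true reply table $y_p$. Namely, $y_p(k)$ is the reply received after playing $s_k$ from $p$, or $0$ if the other team falls silent first.

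\emph{Every round on the equilibrium path is regular.} The prover could play honestly: at $p$ she claims the next move of $\pi(p, y_p)$, and in a dispute she spells out $y' = y_p$ and a copy $K$ of $M^+(y_p)$. Then (S1) cannot happen, by the definition of $y_p$. Neither can (S2), by propositions \ref{prop:expose} and \ref{prop:canon}(b). So she can guarantee $1$, and hence the sceptic does not succeed in equilibrium. The sceptic can guarantee $1$ by keeping every round regular, so the last row of the table is excluded too.

This holds for both teams. Hence every session ends, and the equilibrium produces an infinite public play $\pi$.

\emph{Every claim on the equilibrium path is correct.} Suppose that the claim $m$ made at some position $p$ is not the next move of $\pi(p, y_p)$. Let the sceptic deviate by opening a dispute there, and spelling out a list $\ell$ of the well-orderings of subsets of $\omega$ in $M^+(y_p)$. This is a legitimate strategy, since it is chosen against fixed strategies of the other players.

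If the prover ever gives a value $y'(k) \neq y_p(k)$, he ends the dispute at once and plays $s_k$ in public, ending each intervening private session at his first turn. He then succeeds by (S1). Otherwise he continues forever, and $y' = y_p$. By proposition \ref{prop:canon}(b), the model $M^+(y_p)$ does not satisfy $\psi(p, m)$. So if $K$ is a candidate for $y_p$ that satisfies $\psi(p, m)$, then it is ill-founded, and $\ell$ exposes it by proposition \ref{prop:expose}. He therefore succeeds by (S2). In both cases his payoff rises from $1$ to $2$, which is impossible in equilibrium.

\emph{The public play is canonical for both teams.} Let $p$ and $p'$ be consecutive positions along $\pi$ at which the same team is to move. The set $[p', y_{p'}]$ consists of those members of $[p, y_p]$ that extend $p'$. The team's move at $p$ agrees with $\pi(p, y_p)$, and the reply agrees with $y_p$, so $\pi(p, y_p)$ extends $p'$. Proposition \ref{prop:canon}(c) now gives
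\[ \pi(p', y_{p'}) = \pi(p, y_p) \]
Thus the team's canonical play is the same at all of its positions. It extends every one of them, so it equals $\pi$.

By proposition \ref{prop:canon}(a), the play $\pi$ is won by I and also by II. This is a contradiction.
\end{proof}

Theorem \ref{thm:main} follows from propositions \ref{prop:final} and \ref{prop:zfc}.

\begin{thebibliography}{BMMRV20}

\bibitem[Abr97]{Abr97}
S.~Abramsky. Semantics of interaction: an introduction to game semantics. In \emph{Semantics and Logics of Computation}. Cambridge University Press, 1997.

\bibitem[Bar75]{Bar75}
J.~Barwise. \emph{Admissible Sets and Structures}. Springer, 1975.

\bibitem[BB14]{BB14}
J.~Brault-Baron. Hypergraph acyclicity revisited. arXiv:1403.7076, 2014.

\bibitem[BMMRV20]{BMMRV}
R.~Berthon, B.~Maubert, A.~Murano, S.~Rubin and M.~Vardi. Strategy logic with imperfect information. arXiv:2003.04730, 2020.

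\bibitem[Dal53]{Dal53}
N.~Dalkey. Equivalence of information patterns and essentially determinate games. In \emph{Contributions to the Theory of Games II}. Princeton University Press, 1953.

\bibitem[Fag83]{Fag83}
R.~Fagin. Degrees of acyclicity for hypergraphs and relational database schemes. \emph{Journal of the ACM} 30, 1983.

\bibitem[Fri71]{Fri71}
H.~Friedman. Higher set theory and mathematical practice. \emph{Annals of Mathematical Logic} 2, 1971.

\bibitem[Fri81]{Fri81}
H.~Friedman. On the necessary use of abstract set theory. \emph{Advances in Mathematics} 41, 1981.

\bibitem[GHWZ18]{GHWZ18}
N.~Ghani, J.~Hedges, V.~Winschel and P.~Zahn. Compositional game theory. In \emph{Proceedings of LICS}, 2018.

\bibitem[Gur75]{Gur75}
V.~Gurvich. The solvability of positional games in pure strategies. \emph{USSR Computational Mathematics and Mathematical Physics} 15, 1975.

\bibitem[Hed19]{Hed19}
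J.~Hedges. The game semantics of game theory. arXiv:1904.11287, 2019.

\bibitem[Kec95]{Kec95}
A.~Kechris. \emph{Classical Descriptive Set Theory}. Springer, 1995.

\bibitem[KS85]{KS85}
A.~Kechris and R.~Solovay. On the relative consistency strength of determinacy hypotheses. \emph{Transactions of the AMS} 290, 1985.

\bibitem[Kuh53]{Kuh53}
H.~Kuhn. Extensive games and the problem of information. In \emph{Contributions to the Theory of Games II}. Princeton University Press, 1953.

\bibitem[KW10]{KW10}
P.~Koellner and W.~H.~Woodin. Large cardinals from determinacy. In \emph{Handbook of Set Theory}. Springer, 2010.

\bibitem[LP14]{LP14}
S.~Le Roux and A.~Pauly. Equilibria in multi-player multi-outcome infinite sequential games. arXiv:1401.3325, 2014.

\bibitem[LR14]{LR14}
S.~Le Roux. From winning strategy to Nash equilibrium. \emph{Mathematical Logic Quarterly} 60, 2014.

\bibitem[Mar68]{Mar68}
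D.~A.~Martin. The axiom of determinateness and reduction principles in the analytical hierarchy. \emph{Bulletin of the AMS} 74, 1968.

\bibitem[Mar75]{Mar75}
D.~A.~Martin. Borel determinacy. \emph{Annals of Mathematics} 102, 1975.

\bibitem[Mer87]{Mer87}
J.-F.~Mertens. Repeated games. In \emph{Proceedings of the International Congress of Mathematicians (Berkeley, 1986)}. AMS, 1987.

\bibitem[Mos09]{Mos09}
Y.~Moschovakis. \emph{Descriptive Set Theory}, second edition. AMS, 2009.

\bibitem[MS89]{MS89}
D.~A.~Martin and J.~Steel. A proof of projective determinacy. \emph{Journal of the AMS} 2, 1989.

\end{thebibliography}

\end{document}
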